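# Differential Transcendence of Quadratic-Exponential Cost Rates for Linear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-sensitive cost rate of a stable classical linear system is obtained from one algebraic Riccati equation. Its quantum counterpart, the growth rate of the quadratic-exponential functional (QEF), is known as a frequency-domain integral, whose existing state-space evaluation uses an infinite cascade. We determine when a finite evaluation is possible. For every stable finite-dimensional linear quantum stochastic system, this integral is either an algebraic function of the risk sensitivity parameter or satisfies no algebraic differential equation. An explicit identity for the quantum spectral density separates the two cases, and in the first the rate is a linear function plus a classical rate. For open quantum harmonic oscillators with vacuum inputs, a positive definite weight and a nonsingular noise commutator matrix, the second case holds exactly when the running cost has positive variance. No finite combination of algebraic Riccati or Lyapunov equations, matrix exponentials and algebraic differential equations in the parameter then gives the rate. The proof combines contour integration, the monodromy of the zeros of the integrand and the Ax–Schanuel theorem.

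## 1. Introduction

Classical risk-sensitive control (Jacobson, 1973; Whittle, 1981) is tractable largely because its cost has a finite-dimensional description. For a stable linear system, the growth rate of the exponential-of-quadratic cost is the $\mathcal H_\infty$-entropy integral, which is evaluated by one algebraic Riccati equation (ARE); see Mustafa and Glover (1990). The quadratic-exponential functional (QEF) of Vladimirov, Petersen and James (2018) carries this cost over to linear quantum stochastic systems.

Vladimirov, Petersen and James (2020) expressed the QEF growth rate $\Upsilon(\theta)$ of an open quantum harmonic oscillator (OQHO) as an integral over frequency. Here $\theta$ is the risk sensitivity parameter. The integrand involves the spectral density $\Phi$ and trigonometric functions of the Fourier transform $\Psi$ of the commutator kernel. They found that its singularities obstruct the usual residue calculation even for one mode, and called for new spectral factorizations and state-space equations. The formula was extended to stationary Gaussian quantum processes in Vladimirov, Petersen and James (2021). The closest work on its evaluation is Vladimirov and Petersen (2022), where $\Upsilon$ is represented by an infinite cascade of linear systems and approximated by truncation. Such cascades also enter the optimality conditions for coherent control (Vladimirov and Petersen, 2023). To our knowledge, it has remained open whether an exact finite-dimensional formula exists.

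The present paper answers this question for every stable system. If $(\Phi^2+\Psi^2)\Psi$ vanishes identically, the integral is a linear function of $\theta$ plus a classical entropy integral. In all other cases it is *differentially transcendental*: like the gamma function (Hölder, 1887), it satisfies no algebraic differential equation. Under the assumptions of Vladimirov, Petersen and James (2020), the first case occurs only when the running cost has zero variance.

The proof continues $\Upsilon$ analytically in $\theta$. Two of its branches differ by a finite sum of zeros of a determinant, namely those which have crossed the contour of integration. These sums can be arbitrarily long, and we show that they cannot all satisfy one differential equation. We use the theorems of Ritt (1927) and Ax (1971), an extension of Julia's (1926) theorem on implicit functions, and the classical method for locating zeros of exponential polynomials (Bellman and Cooke, 1963). Monodromy and the Ax–Schanuel theorem are established obstructions to closed formulas in other problems; see Khovanskii (2014) and Jaoui and Kirby (2025).

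Section 2 describes the systems and the QEF rate. Section 3 studies the exponential structure of the integrand. Section 4 continues the rate analytically. Section 5 treats sums of transcendental zeros. Section 6 states and proves the main theorem and its consequences. Section 7 gives a one-mode example, and Section 8 concludes.

## 2. Linear quantum stochastic systems and the QEF rate

Consider the system
$$
dX=AX\,dt+B\,dW,\qquad Z=SX, \tag{1}
$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz, $B\in\mathbb R^{n\times m}$ and $S\in\mathbb R^{r\times n}$. The quantum Wiener process $W$ has the Ito matrix $I+iJ\succeq0$, with $J$ real and antisymmetric. Classical noise channels correspond to zero blocks of $J$. Put $\Pi:=S^{\rm T}S$. In the invariant Gaussian state, $\mathbf E(XX^{\rm T})=\Sigma+i\Theta$, where
$$
A\Sigma+\Sigma A^{\rm T}+BB^{\rm T}=0,\qquad A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0. \tag{2}
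$$
The QEF in this state is $\Xi_{\theta,T}:=\mathbf E\exp(\frac\theta2\int_0^TZ^{\rm T}Z\,dt)$. Let
$$
F(s):=S(sI-A)^{-1}B,\qquad \Gamma(s):=F(s)F(-s)^{\rm T},\qquad \mho(s):=F(s)JF(-s)^{\rm T}.
$$
For real $\lambda$, the matrix $\Phi(\lambda):=\Gamma(i\lambda)$ is positive semi-definite, and $\Psi(\lambda):=\mho(i\lambda)$ is skew Hermitian. With $\operatorname{sinc}z:=(\sin z)/z$, define
$$
\Delta(\theta,s):=\det\big(\cos(\theta\mho(s))-\theta\,\Gamma(s)\operatorname{sinc}(\theta\mho(s))\big), \tag{3}
$$
and, for small $|\theta|$,
$$
\Upsilon(\theta):=-\frac1{4\pi}\int_{\mathbb R}\ln\Delta(\theta,i\lambda)\,d\lambda. \tag{4}
$$
Let $\mathcal P$ be the set of eigenvalues of $\pm A$, and let $\widehat{\mathbb C}$ be the Riemann sphere. The function $\Delta$ is holomorphic on $\mathbb C\times(\widehat{\mathbb C}\setminus\mathcal P)$. It satisfies $\Delta(0,s)=1$, and $\Delta=1+O(s^{-2})$ as $s\to\infty$, locally uniformly in $\theta$.

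By the *standard setting* we mean an OQHO with vacuum inputs (so $J^2=-I$ and $\det\Theta\ne0$) for which
$$
S=\sqrt\Pi\succ0,\qquad \det(BJB^{\rm T})\ne0. \tag{5}
$$
In this setting, $\frac1T\ln\Xi_{\theta,T}\to\Upsilon(\theta)$ as $T\to\infty$ for small $\theta>0$ (Vladimirov, Petersen and James, 2020, Theorem 1; 2021, Theorem 8.1). For a general system (1), we take (4) as the definition of the QEF rate. The standard setting is not assumed unless stated.

An *algebraic differential equation* (ADE) of order at most $k$ is an equation $P(y,y',\dots,y^{(k)})=0$, where $P$ is a nonzero complex polynomial and $y'=dy/d\theta$. Allowing $P$ to depend polynomially on $\theta$ gives the same class of solutions, since $\theta$ can be eliminated. An ADE is preserved by analytic continuation. We call a family of holomorphic germs *uniform* if all its members satisfy one common ADE. Finite unions of uniform families are uniform.

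**Lemma 1.** (i) Sums and differences of the members of two uniform families form a uniform family.

(ii) If the germs $b_1,b_2,\dots$ at a point are linearly independent over $\mathbb C$, then the family of sums $\sum_{j\in I}b_j$ over finite sets $I$ is not uniform. □

*Proof.* (i) Let $y$ satisfy $P=0$. Among the nonzero iterated partial derivatives of $P$, including $P$, choose one of least degree which vanishes on $y$. Its derivative in its highest variable $y^{(l)}$ does not vanish on $y$. It therefore expresses all higher derivatives of $y$ as rational functions of $y,\dots,y^{(l)}$. There are finitely many choices, so the $j$-jets of a uniform family lie in an algebraic set whose dimension is bounded independently of $j$. The same then holds for sums and differences, whose $j$-jets lie in a hypersurface once $j$ is large.

(ii) Suppose $P(y,\dots,y^{(k-1)})$, of degree $d\ge1$, vanishes on all the sums. Take $d$ disjoint groups of $k$ germs, and a point where their $d$ Wronskians are nonzero. At that point the jets of each group form a basis of $\mathbb C^k$. The $d$-fold finite difference of $P$ at the origin, along one jet from each group, is zero. This difference is the polarization of the leading form of $P$. Hence the leading form vanishes, a contradiction. ■

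## 3. Exponential structure of the integrand

Let $\mathbb K$ be the algebraic closure of $\mathbb C(s)$, realised by convergent Puiseux series in $1/\lambda$, where $s=i\lambda$ and $\lambda>0$ is large. The matrix $H:=i\mho$ is Hermitian on the imaginary axis. It thus has a spectral decomposition $H=\sum_hhE_h$ over $\mathbb K$; we put $E_0:=0$ if $H$ is nonsingular.

Let $\mathcal G\subset\mathbb K$ be the $\mathbb Q$-linear span of the eigenvalues $h$. Every $\omega\in\mathcal G$ has the following properties.

- It is real for large $\lambda$ and is $O(s^{-2})$. In particular, it is nonconstant unless it is zero.
- It is integral over the ring of rational functions on $\widehat{\mathbb C}$ with poles only in $\mathcal P$, since the entries of $H$ belong to this ring.

Write $w^\omega$ for the basis elements of the group algebra of $\mathcal G$, and put
$$
\widehat\Delta:=\det\Big(\sum_h\frac{w^h+w^{-h}}2E_h-\Gamma\Big(\theta E_0+\sum_{h\ne0}\frac{w^h-w^{-h}}{2h}E_h\Big)\Big)=\sum_{\omega\in\mathcal E}c_\omega w^\omega . \tag{6}
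$$
Here $\mathcal E\subset\mathcal G$ is finite and $c_\omega\in\mathbb K[\theta]\setminus\{0\}$. The substitution $w^\omega=e^{\theta\omega}$ turns $\widehat\Delta$ into $\Delta$.

**Lemma 2.** (i) $\Delta(\theta,i\lambda)\neq0$ for all real $\lambda$ and all $\theta\in\mathbb C_-:=\{\operatorname{Re}\theta<0\}$.

(ii) Let $\chi$ be a unitary character of a subgroup of $\mathcal G$ containing the eigenvalues $h$, with $\chi(2h)\ne-1$ for all of them. Then, for each $\theta\in\mathbb C$, we have $\sum c_\omega(\theta,i\lambda)\chi(\omega)\ne0$ for all large $\lambda$.

(iii) If $\mathcal E$ has only one element, then
$$
(\Phi^2+\Psi^2)\Psi\equiv0. \tag{7}
$$
□

*Proof.* In (i) and (ii), the determinant is a nonzero multiple of $\det(I-\sqrt\Phi\,U\sqrt\Phi)$ with a normal matrix $U$. In (i), the eigenvalues of $U$ are $\tanh(\theta h)/h$ or $\theta$, and have negative real parts. In (ii), they are purely imaginary or equal to $\theta$, while $\Phi\to0$ as $\lambda\to\infty$. In both cases $I-\sqrt\Phi\,U\sqrt\Phi$ has a positive definite Hermitian part, so it is nonsingular.

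(iii) Fix a large $\lambda$ with $H\ne0$. Partition $\Phi$ according to $\operatorname{ran}H\oplus\ker H$, with indices $1$ and $0$. Let $G\succ0$ be the restriction of $|H|:=\sqrt{H^2}$ to $\operatorname{ran}H$, and put
$$
N:=G^{-1/2}\big(\Phi_{11}+\theta\Phi_{10}(I-\theta\Phi_{00})^{-1}\Phi_{01}\big)G^{-1/2},\qquad K:=(N+I)^{-1}(N-I).
$$
These matrices are rational in $\theta$. For $\theta<0$, we have $N\succeq0$ and $K=K^*$. Taking a Schur complement in (3) gives
$$
\Delta=\det(I-\theta\Phi_{00})\,\det\frac{I+N}2\;e^{-\theta\operatorname{Tr}G}\det(I-Ke^{2\theta G}).
$$
Now $\det(I-K(\theta)e^{2tG})-1$ is a combination of exponentials $e^{ct}$, $c>0$, with coefficients rational in $\theta$. Distinct exponentials are linearly independent over the rational functions. So, if $\mathcal E$ has one element, all these coefficients vanish, and
$$
\det(I-e^{tG}K(\theta)e^{tG})=1,\qquad t\in\mathbb R,\quad\theta<0.
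$$
If $K$ had a positive eigenvalue, the largest eigenvalue of $e^{tG}Ke^{tG}$ would run from $0$ to $+\infty$ with $t$, and the determinant would vanish somewhere. If $K\preceq0$ and $K\ne0$, the determinant would exceed $1$.

Thus $N=I$ for all $\theta<0$. The first two Taylor coefficients of $N$ at $\theta=0$ give $\Phi_{11}=G$ and $\Phi_{10}=0$, so $\Phi^2H=H^3$. This is (7) for large $\lambda$, and (7) follows by rationality. ■

By Lemma 2(i), $\Upsilon$ is holomorphic in the union of $\mathbb C_-$ and a disc about the origin.

## 4. Analytic continuation by contour integration

A *zero* is a holomorphic germ $z(\theta)$ with values in $\mathbb C\setminus\mathcal P$ such that $\Delta(\theta,z(\theta))\equiv0$. Its multiplicity $\operatorname{mult}(z)$ is the order of vanishing of $\Delta(\theta,\cdot)$ at $z(\theta)$ for generic $\theta$. The multiplicity is preserved by continuation.

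A *path* is a continuous map $\sigma:[0,1]\to\mathbb C$ with both ends in $\mathbb C_-$. Paths are compared in the uniform metric. A zero *crosses* along $\sigma$ if it can be continued as a zero along the whole path and its real part has opposite signs at the two ends. Such a zero also crosses along all nearby paths. Put
$$
g_\sigma:=\sum_{z\text{ crosses}}\nu(z)\,z,\qquad \nu(z):=\operatorname{mult}(z)\operatorname{sign}\operatorname{Re}z(\sigma(1)), \tag{8}
$$
where the germs are taken at $\sigma(1)$. We will use the following *sign property*: each term of (8) has positive real part at the end of the path, and its continuation back to the start has negative real part. In particular, no nonempty subsum of (8) is constant.

**Lemma 3.** Let $\sigma$ be a path.

(i) The sum (8) is finite. All zeros which cross along paths sufficiently close to $\sigma$ lie on finitely many irreducible components of the curve $\Delta=0$.

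(ii) There are paths $\tau$ arbitrarily close to $\sigma$ along which $\Upsilon$ has an analytic continuation $\Upsilon_\tau$, with
$$
\Upsilon_\tau-\Upsilon=\tfrac12g_\tau+\text{const}. \tag{9}
$$
Such paths will be called *regular*. □

*Proof.* For fixed $\theta$, the function $\Delta(\theta,\cdot)$ has finitely many roots in a closed strip about the imaginary axis which is disjoint from $\mathcal P$. By compactness, we can choose $0=t_0<\dots<t_k=1$ and lines $\operatorname{Re}s=\eta_l$ in this strip, with $\eta_1=\eta_k=0$, so that $\Delta(\sigma(t),\cdot)$ has no roots on the $l$th line for $t\in[t_{l-1},t_l]$. The same lines serve for nearby paths. A crossing zero must lie between the $l$th and $(l+1)$th lines at $t_l$ for some $l$. Only finitely many local branches of the curve do so, which proves (i).

For (ii), we must keep these zeros from running into $\mathcal P$. We claim that a zero at a point of a disc $D$ can be continued within $D$ to a dense set of points. Let $Y$ be the irreducible component of the curve over $D$ which contains its graph. We use the theorem of Thullen (1935); see also Remmert and Stein (1953). It states that an analytic curve, given outside an irreducible curve $C$ in a complex surface, extends across all of $C$ if it extends across one point of $C$.

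Suppose the projection of $Y$ omits an open subset of $D$. The theorem then applies to each $C=D\times\{p\}$, $p\in\mathcal P$, so the closure of $Y$ is analytic in $D\times\widehat{\mathbb C}$. Its projection is proper and nonconstant, hence onto $D$, a contradiction. So the projection of $Y$ is dense. The claim follows because $Y$ stays connected when its singular points and the critical points of the projection are removed.

Apply the claim to a chain of small discs. It shows that a zero given at one point of a path can be continued to both ends after an arbitrarily small perturbation of the path. Continuability is an open condition, so finitely many zeros can be treated in succession. We may therefore choose $\tau$ near $\sigma$ so that, at each $\tau(t_l)$, the roots between the two lines are holomorphic germs which continue along all of $\tau$.

Put
$$
I_\eta(\theta):=-\frac1{4\pi i}\int_{\eta-i\infty}^{\eta+i\infty}\frac{\partial_\theta\Delta}{\Delta}\,ds,
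$$
so that $\Upsilon'=I_0$ in $\mathbb C_-$. For each of the above zeros, let $\epsilon_l(z)$ be $1$ if $\operatorname{Re}z>\eta_l$ on the $l$th segment of $\tau$, and $0$ otherwise. The residue of the integrand at $z$ is $-\operatorname{mult}(z)z'$. Hence, near $\tau(t_l)$,
$$
I_{\eta_l}-I_{\eta_{l+1}}=\tfrac12\sum_z\operatorname{mult}(z)\big(\epsilon_{l+1}(z)-\epsilon_l(z)\big)z'.
$$
These identities continue $\Upsilon'$ along $\tau$. Their sum telescopes to $\frac12g_\tau'$, which gives (9). ■

**Lemma 4.** If $\mathcal E$ has at least two elements, then for every $N$ there is a path along which at least $N$ zeros cross. □

*Proof.* Put $s=ie^v$. The elements of $\mathbb K$ in (6) are convergent Laurent series in $u:=e^{-v/q}$ for some positive integer $q$. All limits below are taken as $\operatorname{Re}v\to+\infty$ with $\operatorname{Im}v$ bounded.

Let $a\ge2$ be the largest number such that all differences of elements of $\mathcal E$ are $O(e^{-av})$. Since these elements are real for real $v$, there is $\omega_0\in\mathcal E$ such that
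$$
\omega-\omega_0=e^{-av}(\kappa_\omega+O(u)),\qquad\omega\in\mathcal E,
$$
where the numbers $\kappa_\omega$ are nonnegative and not all zero.

Substitute $\theta=xe^{av}$ in $e^{-\theta\omega_0}\Delta$ and collect the terms with the same $\kappa_\omega=\kappa$. The coefficient of $e^{\kappa x}$ is a Laurent series in $u$ whose coefficients are polynomials in $x$. It is nonzero, because distinct exponentials are linearly independent over the polynomials. Denote its leading term by $e^{-d_\kappa v}p_\kappa(x)$. For $|ux|\le1$, the remainder is $e^{-d_\kappa v}O(|u|(1+|x|)^c)$ with some constant $c$. Therefore
$$
e^{-\theta\omega_0}\Delta=\sum_\kappa e^{\kappa x-d_\kappa v}\big(p_\kappa(x)+o(1)\big)\qquad\text{for }x=O(|v|). \tag{10}
$$
Let $\alpha:=\min_{\kappa>0}(d_\kappa-d_0)/\kappa$, and let $\mathcal T$ be the set of minimizers. We introduce a new variable $\xi$ in two cases.

- If $\alpha=0$, put $x=\xi$. After multiplication by $e^{d_0v}$, the sum (10) tends to $\sum_{\kappa\in\mathcal T\cup\{0\}}p_\kappa(\xi)e^{\kappa\xi}$.
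- If $\alpha\ne0$, put $x=\alpha v-\beta\ln v+\xi$, where $\beta:=\max_{\kappa\in\mathcal T}(\deg p_\kappa-\deg p_0)/\kappa$. After multiplication by $e^{d_0v}v^{-\deg p_0}$, the sum (10) tends to a combination of the $e^{\kappa\xi}$ with nonzero constant coefficients. Here $\kappa$ runs over $0$ and the maximizers.

In both cases the convergence is locally uniform in $\xi$, and the limit is an exponential polynomial with at least two distinct real exponents. By Hadamard's factorization theorem, it has infinitely many roots. Their arguments accumulate only at $\pm\pi/2$, since one term dominates in each closed sector which avoids the imaginary axis. Fix such an accumulation value. Choose $N$ roots with arguments within $\varepsilon$ of it, and surround them by small disjoint discs with no roots on their boundaries.

Now put $\theta=e^{a\zeta}$, with $\operatorname{Re}\zeta$ large and $\operatorname{Im}\zeta$ bounded. For $\xi$ in the discs, the equation $v=\zeta-\frac1a\ln x$ has a holomorphic solution $v(\zeta,\xi)$. It is explicit if $\alpha=0$. Otherwise it is obtained by contraction and equals $\zeta-\frac1a\ln(\alpha\zeta)+o(1)$. In both cases, for $\operatorname{Re}\zeta$ sufficiently large,
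$$
\operatorname{Im}v=\operatorname{Im}\zeta-\phi+O(\varepsilon), \tag{11}
$$
where the constant $\phi$ is independent of the disc and of $\varepsilon$.

The open set $\{t:\cos at<0\}$ meets every open interval of length $\pi$. Choose $t_0\in\phi+(0,\pi)$ and $t_1\in\phi+(\pi,2\pi)$ in this set, and take $\varepsilon$ small. The segment $\zeta=R+it$, $t_0\le t\le t_1$, gives a path with both ends in $\mathbb C_-$.

For large $R$, Rouché's theorem gives a root $\xi$ of $\Delta$ in each disc and none on its boundary, for all $\zeta$ near the segment. Except for countably many $R$, these roots continue holomorphically along the segment. They give distinct values of $v$, and hence distinct zeros $s$ by (11). Finally, $\operatorname{Re}s=-e^{\operatorname{Re}v}\sin\operatorname{Im}v$ has opposite signs at the two ends, again by (11). ■

## 5. Sums of transcendental zeros

A zero is called *algebraic* or *transcendental* according to whether it is algebraic over $\mathbb C(\theta)$. We regard the zeros at a given point as elements of the field $\mathcal M$ of convergent Puiseux series at that point. This is an algebraically closed differential field with constants $\mathbb C$. Let $\mathbb A\subset\mathcal M$ be the algebraic closure of $\mathbb C(\theta)$. Three published results will be used.

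**(A)** (Ax, 1971, Theorem 3.) If $x_1,\dots,x_d\in\mathcal M$ have no pole and are $\mathbb Q$-linearly independent modulo $\mathbb C$, then $\mathbb C(x_1,\dots,x_d,e^{x_1},\dots,e^{x_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

**(B)** (Rosenlicht, 1976, Proposition 4.) Let $\mathcal L$ be a field extension of $\mathbb A$, and let $\beta_1,\dots,\beta_k\in\mathbb A$ be $\mathbb Q$-linearly independent. If $\sum\beta_j\,du_j/u_j=dy$ in the Kähler differentials of $\mathcal L$ over $\mathbb A$, then $y$ and all $u_j$ belong to $\mathbb A$.

**(C)** (Ritt, 1927; Everest and van der Poorten, 1997.) Consider the group algebra of a finite-dimensional $\mathbb Q$-vector space over an algebraically closed field of characteristic zero. Every nonzero element is a monomial times a finite product of binomials and irreducible elements. (The binomials come from splitting Ritt's simple factors.)

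Let $\mathbb B\supset\mathbb K$ be an algebraic closure of $\mathbb A(s)$, and factor $\widehat\Delta$ in $\mathbb B[\mathcal G]$ by (C). Let $\mathcal F$ be the finite set of all quotients of a factor by one of its own terms. Each $f\in\mathcal F$ has the form $1+\sum_{\omega\ne0}a_\omega w^\omega$. If its exponents span a line, it is a binomial; otherwise it is irreducible. Up to isomorphism, these data do not depend on the point at which the germs are taken.

For a transcendental zero $z$, let $\mathcal B\subset\mathcal M$ be the algebraic closure of $\mathbb A(z)$. Choose an $\mathbb A$-isomorphism $\iota:\mathbb B\to\mathcal B$ with $\iota s=z$. The *evaluation* homomorphism $aw^\omega\mapsto(\iota a)e^{\theta\iota\omega}$ sends $\widehat\Delta$ to $\Delta(\theta,z)=0$. It therefore annihilates some $f\in\mathcal F$, which we fix. We write the resulting relation as
$$
1+\sum_xa_xe^x=0,\qquad x=\theta\,\iota\omega,\quad a_x=\iota a_\omega\ne0. \tag{12}
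$$
Let $\mathcal X$ be the $\mathbb Q$-span of these exponents $x$. Put $d:=\dim\mathcal X$ and $\mathcal L:=\mathcal B(e^x:x\in\mathcal X)$. Let $\delta$ be the $\mathbb A$-derivation of $\mathcal B$ with $\delta z=1$. Nonzero elements of $\mathcal G$ are nonconstant, so $\delta x\ne0$ for every nonzero $x\in\mathcal X$. The *invariants* of (12) are the ratios
$$
\frac{\delta a_x}{a_x\,\delta x},\qquad\frac{\delta x}{\delta\tilde x}, \tag{13}
$$
where $x,\tilde x$ range over its nonzero exponents. They are unchanged if $\delta$ is rescaled.

**Lemma 5.** For every transcendental zero, the following hold.

(i) $\mathcal L$ has transcendence degree $d$ over $\mathbb A$. In any nontrivial $\mathcal B$-linear relation among the $e^x$, $x\in\mathcal X$, the differences of the exponents span $\mathcal X$. If $d\ge2$, the relation is a multiple of (12) in the group algebra $\mathcal B[\mathcal X]$.

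(ii) At least one invariant (13) is not in $\mathbb A$.

(iii) For each $\mathbb Q$-linear map $\ell:\mathcal X\to\mathbb Q$, there is a unique $\mathbb A$-derivation $\partial_\ell:\mathcal L\to\mathcal M$ such that
$$
\partial_\ell e^x=e^x(\partial_\ell x+\ell(x)),\qquad x\in\mathcal X. \tag{14}
$$
The derivations $\partial_\ell$ and $d/d\theta$ preserve $\mathcal L$ and commute.

(iv) For each $y\in\mathcal B\setminus\mathbb A$, there is $\ell$ with $\partial_\ell y\notin\mathbb A$.

Moreover, the constant multiples of all transcendental zeros form a uniform family. □

*Proof.* (i) By (A), the transcendence degree is at least $d$, and by (12) it is at most $d$. Take any full lattice in $\mathcal X$ containing the exponents of (12). The relations with exponents in this lattice form a prime ideal of height one in a Laurent polynomial ring over $\mathcal B$. If $d\ge2$, this ideal is generated by the irreducible relation (12), whose nonzero multiples have Newton polytopes of dimension $d$. If $d=1$, it suffices to note that a nontrivial relation has at least two terms.

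(ii) Suppose all the invariants lie in $\mathbb A$. The first ratios in (13) and (B) give $a_x\in\mathbb A$, so $f\in\mathbb A[\mathcal G]$. The second ratios lie in $\mathbb A\cap\iota\mathbb K=\mathbb C$. Since the elements of $\mathcal G$ vanish at infinity, all the exponents $x$ are complex multiples of one of them, say $x_0$. If all $a_x$ were constant, $x_0(\theta)$ would take values in the discrete set of roots of a nonzero entire function. This contradicts $\delta x_0\ne0$. So some coefficient of $f$ depends on $\theta$.

Write $\widehat\Delta=\sum b_j\Delta_j$, where $\Delta_j\in\mathbb C[\theta][\mathcal G]$ and the $b_j\in\mathbb K$ are linearly independent over $\mathbb C$. They remain independent over $\mathbb A$, since $\mathbb A$ and $\mathbb K$ are linearly disjoint over $\mathbb C$. Applying $\mathbb A$-linear functionals to the coefficients shows that $f$ divides each $\Delta_j$ in $\mathbb A[\mathcal G]$.

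Take a lattice containing the eigenvalues $h$ and the exponents of $f$ and of these quotients. Regard $f$ as a function on the product of an algebraic curve over the $\theta$-line and the torus of characters of this lattice. It has constant term $1$ and a nonconstant coefficient. Hence some component of its zero set is not a cylinder in the $\theta$ direction, and so projects dominantly to the torus. This remains true after the finitely many poles of the coefficients of $f$ and of the quotients are removed.

Unitary characters are Zariski dense in the torus. We thus find $\theta_*\in\mathbb C$ and a unitary character $\chi$, with $\chi(2h)\ne-1$ for all $h$, at which every $\Delta_j$ vanishes. Then $\sum c_\omega(\theta_*,s)\chi(\omega)\equiv0$, contrary to Lemma 2(ii).

(iii) Let $\Lambda$ be the lattice generated by the exponents of (12). The relation (12) generates the ideal of relations in $\mathcal B[\Lambda]$, also when it is a binomial. An $\mathbb A$-derivation $\mathcal B\to\mathcal M$ has the form $c\delta$ with $c\in\mathcal M$. Its extension by (14) respects (12) if and only if
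$$
c\dot f+\sum_xa_xe^x\ell(x)=0,\qquad \dot f:=\sum_x(\delta a_x+a_x\delta x)e^x .
$$
The coefficients of $\dot f$ are nonzero by (B). Its support is that of (12) without the origin. A multiple of (12) whose Newton polytope lies in that of (12) is a scalar multiple, so $\dot f\neq0$. Thus $c\in\mathcal L$ is uniquely determined. The derivation extends uniquely to $\mathcal L$, which is algebraic over $\mathcal B(e^x:x\in\Lambda)$.

On $\mathcal B$ we have $d/d\theta=D_0+z'\delta$, where $D_0$ is the derivation of $\mathcal B$ which extends $d/d\theta$ from $\mathbb A$ with $D_0z=0$. Differentiation of (12) gives
$$
z'=-\dot f^{-1}\sum_x(D_0a_x+a_xD_0x)e^x\in\mathcal L. \tag{15}
$$
So $d/d\theta$ preserves $\mathcal L$. The commutator $[\partial_\ell,d/d\theta]$ is an $\mathbb A$-derivation satisfying (14) with $\ell=0$, and it vanishes by uniqueness.

(iv) Let $x_1,\dots,x_d$ be a basis of $\mathcal X$, with dual basis $\ell_1,\dots,\ell_d$. By (i) and (14), the forms $de^{x_j}/e^{x_j}-dx_j$ are a basis of the differentials of $\mathcal L$ over $\mathbb A$, dual to the $\partial_{\ell_j}$. Suppose all $\alpha_j:=\partial_{\ell_j}y$ lie in $\mathbb A$. Then
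$$
\sum_j\alpha_j\,\frac{de^{x_j}}{e^{x_j}}=d\Big(y+\sum_j\alpha_jx_j\Big),
$$
and the $\alpha_j$ are not all zero, since $y\notin\mathbb A$. Express them as integer combinations of $\mathbb Q$-linearly independent elements. Then (B) gives $e^x\in\mathbb A$ for some nonzero $x\in\mathcal X$. By (i), $d=1$, so (12) is a binomial with its coefficient in $\mathbb A$. This contradicts (ii).

Finally, by (15), all derivatives of $z$ are evaluations of fractions over $\mathbb B[\mathcal G]$ which depend only on $f$, with denominators evaluating to powers of $\dot f$. After multiplication by an indeterminate constant, these fractions still lie in a field of finite transcendence degree over $\mathbb C$. They therefore satisfy a polynomial relation. Since $\mathcal F$ is finite, the last assertion follows. ■

**Lemma 6.** There is a constant $M$, depending only on the system, with the following property. Let $z_1,\dots,z_N$ be distinct transcendental zeros at one point. Let $\nu_1,\dots,\nu_N\in\mathbb C$ be such that no nonempty subsum of $\sum\nu_jz_j$ is constant, and let $b\in\mathbb A$. If
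$$
y:=b+\sum_{j=1}^N\nu_jz_j
$$
satisfies an ADE of order at most $\rho$, then $N\le M\rho$. □

*Proof.* Attach the index $j$ to the objects associated with $z_j$. Number the zeros so that $z_1,\dots,z_k$ are a maximal subset which is algebraically independent over $\mathbb A$.

*Step 1: independence of the fields.* The sum $\mathcal V:=\mathbb C+\mathcal X_1+\dots+\mathcal X_k$ is direct, as is seen by applying $\partial/\partial z_j$. Let $\mathcal Y$ be a $\mathbb Q$-linear complement of $\mathcal V$ in $\mathbb C+\mathcal X_1+\dots+\mathcal X_N$. All the exponents are algebraic over $\mathbb A(z_1,\dots,z_k)$. So (A) shows that the compositum of
$$
\mathcal L_1,\ \dots,\ \mathcal L_k,\ \mathbb A(e^x:x\in\mathcal Y)
$$
has transcendence degree at least $d_1+\dots+d_k+\dim\mathcal Y$ over $\mathbb A$. This is the largest possible value. Hence these fields are algebraically independent over $\mathbb A$, and so are the exponentials of a basis of $\mathcal Y$.

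It follows that, in the relation (12) for any $z_i$, the terms with exponents in $\mathcal V$ sum to zero by themselves. They include the term $1$, so Lemma 5(i) gives $\mathcal X_i\subset\mathcal V$.

Every $\mathcal L_i$ therefore lies in the algebraic closure of $\mathcal L_1\cdots\mathcal L_k$. For $j\le k$, we extend each derivation $\partial_\ell$ of $\mathcal L_j$ to this closure by making it zero on the other $k-1$ fields. The extension commutes with $d/d\theta$.

*Step 2: each zero depends on only one of $z_1,\dots,z_k$.* Fix $i$ and a nonzero $x\in\mathcal X_i$. By Lemma 5(iv), there is a linear map $\ell$ on $\mathcal X_i$ with $\partial_\ell x\notin\mathbb A$.

Suppose $\partial z_i/\partial z_j\ne0$, where $j\le k$. Then every nonzero element of $\mathcal X_i$ has nonzero derivative in $z_j$, so the projection $\pi_j:\mathcal V\to\mathcal X_j$ is injective on $\mathcal X_i$. We can thus write $\ell=\ell_j\circ\pi_j$ on $\mathcal X_i$. By the uniqueness in Lemma 5(iii), the extension of $\partial_{\ell_j}$ coincides with $\partial_\ell$ on $\mathcal L_i$. Hence
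$$
\partial_\ell x=\partial_{\ell_j}\pi_jx\in\mathcal L_j.
$$
Two of the fields $\mathcal L_1,\dots,\mathcal L_k$ meet only in $\mathbb A$. So there is exactly one such $j$. For this $j$ we have $\mathcal B_i=\mathcal B_j$ and $\mathcal X_i\subset\mathbb C+\mathcal X_j$, and we say that $z_i$ is in the $j$th *class*. Interchanging the roles of $z_i$ and $z_j$ gives
$$
\mathbb C+\mathcal X_i=\mathbb C+\mathcal X_j. \tag{16}
$$

*Step 3: the classes have bounded size.* Let $z_i$ be in the $j$th class. If $d_j\ge2$, then by (16) and Lemma 5(i) their relations (12) divide each other, and so differ by a monomial factor. After renormalizing $f_i$ within $\mathcal F$, their exponents agree up to additive constants and their coefficients agree up to constant factors.

If $d_j=1$, the relations are $a_i=-e^{-x_i}$ and $a_j=-e^{-x_j}$, with $x_i-qx_j$ constant for some nonzero $q\in\mathbb Q$. Then $\delta a_i/a_i=q\,\delta a_j/a_j$ and $\delta x_i=q\,\delta x_j$. In both cases the invariants (13) of the two relations coincide.

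By Lemma 5(ii), the relation for $z_j$ has an invariant $t\notin\mathbb A$. Thus $t=\iota_i\psi$, where $\psi$ belongs to a finite subset of $\mathbb B\setminus\mathbb A$ determined by $\mathcal F$. For each such $\psi$, fix an irreducible polynomial $P_\psi$ over $\mathbb A$ with $P_\psi(s,\psi)=0$. Then $P_\psi(z_i,t)=0$. Each class therefore has at most $M:=\sum_\psi\deg_sP_\psi$ members, and $N\le Mk$.

*Step 4: there is no cancellation within a class.* Let $y_j\in\mathcal B_j$ be the sum of $\nu_iz_i$ over the $j$th class. Fix a nonzero $x\in\mathcal X_j$, and a place of $\mathcal B_j$ over $\mathbb A$ at which $x$ is infinite. By (16), for each $z_i$ in the class we can write $x=\theta\,\iota_i\omega_i+c_i$ with $\omega_i\in\mathcal G$ and $c_i\in\mathbb C$. So $\iota_i\omega_i$ is infinite at this place. The integrality property in Section 3 forces $z_i$ to take a value in $\mathcal P$ there. If $y_j$ were in $\mathbb A$, it would equal its value at the place, which is a complex constant. This is excluded by hypothesis, so $y_j\notin\mathbb A$.

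*Step 5: there are at most $\rho$ classes.* By Lemma 5(iv) and Step 1, for each $j\le k$ there is an $\mathbb A$-derivation $\partial_j$, commuting with $d/d\theta$, such that
$$
\partial_jy=\partial_jy_j\in\mathcal L_j\setminus\mathbb A.
$$
These $k$ functions are linearly independent over $\mathbb C$ by Step 1. Choose an ADE $P(y,\dots,y^{(\rho)})=0$ of least degree, so that the gradient of $P$ does not vanish on $y$. Applying $\partial_j$ gives
$$
\sum_{l=0}^\rho\frac{\partial P}{\partial y^{(l)}}\,(\partial_jy)^{(l)}=0,\qquad j=1,\dots,k.
$$
A nontrivial linear equation of order at most $\rho$ has at most $\rho$ independent solutions. Hence $k\le\rho$. ■

## 6. A dichotomy for the QEF rate

We can now prove the main result. Write $|\Psi|:=\sqrt{-\Psi^2}$.

**Theorem 7.** Let the matrix $A$ in (1) be Hurwitz, and let $\Upsilon$ be the QEF rate (4).

(a) If $(\Phi^2+\Psi^2)\Psi\equiv0$, then $\Phi_0:=\Phi-|\Psi|$ is a rational spectral density, and for small $|\theta|$,
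$$
\Upsilon(\theta)=\frac\theta{4\pi}\int_{\mathbb R}\operatorname{Tr}|\Psi|\,d\lambda-\frac1{4\pi}\int_{\mathbb R}\ln\det(I-\theta\Phi_0)\,d\lambda . \tag{17}
$$
In particular, $\Upsilon$ is an algebraic function.

(b) Otherwise, $\Upsilon$ satisfies no algebraic differential equation. □

*Proof.* (a) The assumption says that $\Phi^2=H^2$ on $\operatorname{ran}H$. This subspace is then invariant under $\Phi^2$, and hence under its positive square root $\Phi$, which equals $|H|$ there. So $\Phi_0=E_0\Phi E_0$ at all but finitely many frequencies. This matrix is rational, because $E_0$ is a polynomial in $H$ over $\mathbb C(s)$, and $0\preceq\Phi_0\preceq\Phi$. Now (3) reduces to
$$
\Delta=e^{-\theta\operatorname{Tr}|\Psi|}\det(I-\theta\Phi_0),
$$
which gives (17). The last determinant is rational in $(\theta,s)$. By the residue theorem, its contribution to (17) is half the difference between the sum of its poles and the sum of its roots in $\operatorname{Re}s>0$. This is algebraic in $\theta$.

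(b) By Lemma 2(iii), $\mathcal E$ has at least two elements. Suppose that $\Upsilon$ satisfies an ADE. Then so do all its continuations. By (9) and Lemma 1(i), the sums $g_\tau$ over regular paths $\tau$ satisfy one common ADE, of order $\rho$, say.

By the sign property and Lemma 6, at most $M\rho$ transcendental zeros cross along any regular path. The transcendental parts of the sums $g_\tau$ therefore form a uniform family, by Lemmas 5 and 1(i). Subtracting them, we see that the algebraic parts of these sums also form a uniform family.

The algebraic zeros are branches of countably many algebraic functions. Let $C$ be the countable set of points where one of these functions branches or takes a value in $\mathcal P\cup\{\infty\}$. Fix $\theta_0\in\mathbb C_-\setminus C$, and let $\mathcal Z$ be the set of algebraic zeros at $\theta_0$. Continuation along loops based at $\theta_0$ which avoid $C$ defines a permutation group $\mathfrak G$ of $\mathcal Z$. All its orbits are finite.

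For $z\in\mathcal Z$, let $\epsilon(z)$ be $1$ if $\operatorname{Re}z(\theta_0)>0$, and $0$ otherwise. For a loop $\sigma$, the algebraic part of $g_\sigma$ is the finite sum
$$
b_\sigma=\sum_{z\in\mathcal Z}\operatorname{mult}(z)\big(\epsilon(z)-\epsilon(\sigma^{-1}z)\big)z. \tag{18}
$$
It depends only on the permutation, and
$$
b_{\sigma_2\sigma_1}=b_{\sigma_2}+\sigma_2b_{\sigma_1}. \tag{19}
$$
By Lemma 3(i), only finitely many algebraic functions can cross along paths near $\sigma$. Their branches all continue along $\sigma$. So the same algebraic zeros cross along $\sigma$ and along every sufficiently close regular path. It follows that the family $\{b_\sigma:\sigma\in\mathfrak G\}$ is uniform.

By Lemmas 4 and 3(ii), for every $N$ there is a regular path along which at least $N$ zeros cross. At least $N-M\rho$ of them are algebraic. Perturb this path to avoid $C$, and join its ends to $\theta_0$ within $\mathbb C_-\setminus C$. By Lemma 2(i), these zeros still cross along the resulting loop. Thus the number of nonzero terms in (18) is unbounded, and the function $\epsilon$ has an infinite orbit under $\mathfrak G$.

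The pointwise stabilizer of a finite subset of $\mathcal Z$ has finite index in $\mathfrak G$, so it cannot fix $\epsilon$. We can therefore choose $\sigma_1,\sigma_2,\dots$ inductively with two properties. The sum (18) for $b_k:=b_{\sigma_k}$ has a nonzero term, and $\sigma_k$ fixes every zero occurring in $b_1,\dots,b_{k-1}$.

By the sign property, $\sigma_k$ does not fix $b_k$. It does fix $b_1,\dots,b_{k-1}$, so the germs $b_1,b_2,\dots$ are linearly independent. By (19), for $k_1<\dots<k_l$,
$$
b_{\sigma_{k_l}\cdots\sigma_{k_1}}=b_{k_1}+\dots+b_{k_l}.
$$
All their finite sums thus belong to a uniform family. This contradicts Lemma 1(ii). ■

In case (a), the second term of (17) is the entropy integral of a classical finite-dimensional system, so it is given by an ARE.

To interpret case (b), recall that the solutions of ADEs are closed under arithmetic operations, solution of polynomial equations, differentiation, indefinite integration and composition (see Rubel, 1989). They include the elementary, Bessel, hypergeometric and elliptic functions. Consider any finite calculation which starts from $\theta$ and constants and uses these operations and functions. It may involve eigenvalues, matrix exponentials, isolated solutions of algebraic Riccati and Lyapunov equations, and finite systems of polynomial ODEs in $\theta$. In case (b), its result cannot equal $\Upsilon$ on any interval in the domain of $\Upsilon$, even if the calculation is designed for that one system.

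In the standard setting, the two cases are distinguished by the Lyapunov equations (2) alone. By Wick's formula, the variance of the running cost $X^{\rm T}\Pi X$ in the invariant state is
$$
\mathsf v:=2\operatorname{Tr}\big(\Pi(\Sigma+i\Theta)\Pi(\Sigma-i\Theta)\big)=2\operatorname{Tr}\big((\Pi\Sigma)^2+(\Pi\Theta)^2\big). \tag{20}
$$

**Corollary 8.** Consider a stable OQHO in the standard setting (5).

(a) If $\mathsf v=0$, then $\Upsilon(\theta)=\frac\theta2\operatorname{Tr}(\Pi\Sigma)$.

(b) If $\mathsf v>0$, then $\Upsilon$ satisfies no ADE. Moreover, for every $k$ there is $T_k$ such that, for $T>T_k$, the function $\theta\mapsto\ln\Xi_{\theta,T}$ satisfies no ADE whose order and degree are both at most $k$. □

*Proof.* By (5), $\Psi$ is nonsingular, so (7) is equivalent to $\Phi^2+\Psi^2\equiv0$. We show that this is equivalent to $\mathsf v=0$.

Put $\Omega_\pm:=I\pm iJ$ and $V_\pm:=\operatorname{ran}(B\Omega_\pm)$. By (2), $R_\pm:=\operatorname{ran}(\Sigma\pm i\Theta)$ is the smallest $A$-invariant subspace containing $V_\pm$. Since $\Sigma\pm i\Theta\succeq0$, we have $\mathsf v=0$ exactly when $R_+$ and $R_-$ are $\Pi$-orthogonal. In that case $\Omega_+F^*F\Omega_-=0$ on the imaginary axis. Hence $(\Phi+i\Psi)(\Phi-i\Psi)=0$, and the Hermitian part of this identity is $\Phi^2+\Psi^2=0$.

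Conversely, suppose $\Phi^2+\Psi^2\equiv0$. Since $\Omega_\pm^2=2\Omega_\pm$, the trace of $\Phi^2+\Psi^2$ is a quarter of the squared Frobenius norm of $\Omega_+F^*F\Omega_-$. So this matrix vanishes. Its inverse Fourier transform gives
$$
\Omega_+B^{\rm T}Oe^{tA}B\Omega_-=0,\qquad t\ge0,
$$
where $O\succ0$ solves $A^{\rm T}O+OA+\Pi=0$. Thus $V_+$ is $O$-orthogonal to $R_-$. Since $V_++V_-=\operatorname{ran}B=\mathbb C^n$, a dimension count gives $R_-=V_-$, and conjugation gives $R_+=V_+$. These subspaces are $A$-invariant and $O$-orthogonal. They are therefore $\Pi$-orthogonal, and $\mathsf v=0$.

Theorem 7 now gives (a), where $\Phi_0=0$, and the first assertion of (b).

For the second assertion, we use the representation
$$
\ln\Xi_{\theta,T}=-\tfrac12\operatorname{Tr}\big(\ln\cos(\theta L_T)+\ln(I-\theta P_T\operatorname{tanc}(\theta L_T))\big)
$$
for small $\theta>0$ (Vladimirov, Petersen and James, 2020, Section 3). Here $\operatorname{tanc}z:=(\tan z)/z$, and $P_T$, $L_T$ are the compressions to $[0,T]$ of the convolution operators with symbols $\Phi$, $\Psi$. Their norms are bounded uniformly in $T$, while $\operatorname{Tr}P_T$ and $\operatorname{Tr}(L_T^*L_T)$ are at most a constant times $T$. So the functions $\frac1T\ln\Xi_{\theta,T}$ are holomorphic and uniformly bounded in a fixed disc. By Vitali's theorem, they converge to $\Upsilon$ with all derivatives.

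Suppose that $\ln\Xi_{\theta,T}$ satisfied ADEs of order and degree at most $k$ along a sequence $T\to\infty$. Then so would $\frac1T\ln\Xi_{\theta,T}$. Normalize the coefficient vectors to unit length and pass to a convergent subsequence. The limit is an ADE for $\Upsilon$, a contradiction. ■

The exceptional case has a simple meaning for the homotopy method of Vladimirov, Petersen and James (2020), which integrates $\partial_\theta U=\Psi^2+U^2$ from $U=\Phi$ at each frequency. It is the case in which the initial condition is an equilibrium at every frequency. In all other cases of the standard setting, this continuum of Riccati equations cannot be replaced by finitely many polynomial ODEs in $\theta$.

## 7. QEF rate for a one-mode OQHO

Consider the one-mode oscillator of Vladimirov, Petersen and James (2020, Section 6), with its energy as the running cost. Let $\mathbf J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and take the isotropic case
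$$
A=\nu\mathbf J-\mu I,\qquad\Pi=\nu I,\qquad BJB^{\rm T}=\mu\mathbf J,\qquad BB^{\rm T}=(\mu\coth\beta)I,
$$
with $\mu,\nu,\beta>0$. It is realised by one loss channel and one gain channel. Here $\mathsf v=\nu^2/\sinh^2\beta>0$, so Corollary 8(b) applies. Diagonalizing $\mathbf J$ gives
$$
\Delta(\theta,i\lambda)=\prod_\pm\frac{\sinh(\beta-\theta h_\pm)}{\sinh\beta}=\prod_\pm\prod_{k\in\mathbb Z}\Big(1-\frac{\theta h_\pm}{\beta+i\pi k}\Big),\qquad h_\pm=\frac{\mu\nu}{\mu^2+(\lambda\mp\nu)^2},
$$
where the factors with indices $k$ and $-k$ are paired. For small $|\theta|$, the logarithm of each pair is $O(h_\pm/k^2)$, so (4) can be integrated termwise. With the same pairing,
$$
\Upsilon(\theta)=\sum_{k\in\mathbb Z}\Bigg(\mu-\sqrt{\mu^2-\frac{\theta\mu\nu}{\beta+i\pi k}}\Bigg). \tag{21}
$$
Each term solves a scalar ARE, and the term $k=0$ is the rate of a classical system. The terms have distinct branch points $\theta=\mu(\beta+i\pi k)/\nu$. Continuation can therefore reverse the signs of any finite set of the square roots, which produces the sums excluded by Lemma 1(ii). In this example all zeros are algebraic. The role of Section 5 is to reduce a general system to this situation.

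## 8. Conclusion

The QEF rate (4) of a stable linear quantum stochastic system is either a linear function plus a classical entropy integral, or is differentially transcendental. In the standard OQHO setting, the latter holds whenever the running cost has positive variance. The infinite cascades used to compute the rate then cannot be replaced by an exact finite system of algebraic Riccati and Lyapunov equations. The theorem concerns exact evaluation as a function of $\theta$. It gives no lower bound on the dimension needed for a prescribed accuracy, and it does not address the order of optimal controllers.
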